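\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{notation}[thm]{Notation}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Jump densities for which the exit time of a Lindley process\\ is that of a finite Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the first exit time from $[0,h)$ of a Lindley process whose jumps have a density and take both signs. We ask when it is distributed exactly as the absorption time of a finite Markov chain in which only the initial distribution depends on the starting point. Such chains exist for every $h$, with a number of states bounded on bounded ranges of $h$, if and only if the density is an exponential polynomial on an open half-line containing the origin. The same condition, with no bound required, characterizes the existence at every threshold of a linear recurrence for the killed transition probabilities, and of one for the time and side of exit of the unreflected walk. The main tool is a theorem of Kronecker type for convolution operators that are algebraic on every finite interval. For a density that is analytic on the whole line, such as the Gaussian, no such chain exists at any threshold.
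\end{abstract}

\section{Introduction}

A random walk confined between two barriers is one of the oldest models in probability. When the steps are integers, only finitely many positions are available and the exit time is computed from the powers of a matrix. When the steps have a density, the matrix is replaced by an integral operator and exact answers are rare.

This paper concerns the walk with one reflecting and one absorbing barrier. The Lindley process \cite{Lindley} is defined by
\begin{equation}\label{Lindley}
W_n=\max(0,W_{n-1}+Z_n),\qquad W_0=x\geq 0,
\end{equation}
where the $Z_n$ are independent and identically distributed. If $Z_n$ is a service time minus an interarrival time, $W_n$ is a waiting time in a single server queue. If $Z_n$ is a loglikelihood ratio, $W_n$ is the CUSUM statistic of Page \cite{Page} with head start $x$ \cite{Lucas}, and its first exit time (FET) from $[0,h)$ is the run length of the test.

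For negative drift and large $h$ the FET is approximately exponential \cite{Pollak}. At a given threshold it is usually computed numerically; see the discussion in \cite{Polunchenko}. A standard method, due to Brook and Evans \cite{Brook}, replaces the process by a finite Markov chain. It is exact for integer jumps and is used as an approximation for continuous ones.

Exact results for continuous jumps have been found one family at a time. Vardeman and Ray \cite{Vardeman} and Gan \cite{Gan} treated shifted exponential jumps, Knoth \cite{Knoth1,Knoth2} shifted Erlang jumps, and Ivanovs and Yamazaki \cite{Ivanovs} shifted phase-type jumps. There are parallel results for Wald's sequential test \cite{Albrecher,Kohlruss}. Lucrezia, Sacerdote and Zucca \cite{LSZ} obtained the distribution of the FET for Laplace jumps with location $\mu$. In general the number of coefficients in their formulae grows with time. However, their Corollaries 4.2 and 4.4 show that, when $h\leq|\mu|$, two coefficients obeying a fixed linear recursion describe the FET from all starting points at once.

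Here we ask which jump densities allow such a finite description at every threshold. For densities that charge both half-lines, and descriptions whose size is bounded on bounded ranges of $h$, we give a complete answer. The density must be an exponential polynomial on an open half-line containing the origin, and it may be arbitrary elsewhere. In that case the FET is distributed exactly as the absorption time of a finite Markov chain.

That this condition yields a recurrence is elementary, and the mechanism is the one behind the piecewise solutions in \cite{Gan,Knoth1,Vardeman}. Our main contribution is the converse, which assumes no regularity of the density. It rests on a result in operator theory. The continuous form of Kronecker's theorem says that a convolution operator on a finite interval has finite rank only if its kernel is an exponential polynomial; see Rochberg \cite{Rochberg} and, for general truncated Toeplitz operators, Bessonov \cite{Bessonov}. We determine the integrable kernels for which, on every finite interval, some \emph{power} of the operator has finite rank. We know of no earlier classification, either of these kernels or of the jump densities.

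Section 2 fixes the setting. Sections 3 and 4 state the results on the position of the process and on its FET. The proofs are given in Sections 5 and 6. Section 7 shows how the answer depends on the parameters in the usual families of jumps.

\section{Lindley process with continuous space increments}

Except where we say otherwise, the increments $Z$ in (\ref{Lindley}) have a density $f$ and distribution function $F$, and
\begin{equation}\label{twosided}
0<\PP(Z>0)<1 .
\end{equation}
Put $S_0=0$ and $S_n=Z_1+\dots+Z_n$. For a threshold $h>0$ let
\[
N=\min\{n\geq1: W_n\geq h\},\qquad P(n|x)=\PP_x(N=n),
\]
where $\PP_x$ refers to $W_0=x$. By (\ref{twosided}), $N$ is almost surely finite.

\begin{defn}
A sequence $(v_n)$ in a vector space satisfies a \emph{recurrence of order $d$} if there are constants $c_0,\dots,c_{d-1}$, possibly zero, such that
\[
v_{n+d}=c_{d-1}v_{n+d-1}+\dots+c_0v_n\qquad\text{for all } n .
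\]
The FET satisfies a recurrence of order $d$ at the threshold $h$ if the sequence of functions $P(n|\cdot)$ on $[0,h)$, $n\geq1$, does so.
\end{defn}

The constants may depend on $h$ but not on $x$. A recurrence exists exactly when, after finitely many steps, $P(n|x)$ is a finite sum of terms $a_{ij}(x)\,n^j\lambda_i^n$.

\begin{defn}
The FET has a \emph{Markov representation with $d$ states} at the threshold $h$ if there are a substochastic $d\times d$ matrix $T$ and probability row vectors $\alpha(x)$ such that
\begin{equation}\label{rep}
P(n|x)=\alpha(x)\,T^{n-1}(I-T)\mathbf 1,\qquad n\geq 1,\quad 0\leq x<h .
\end{equation}
\end{defn}

This is the formula of Brook and Evans, except that it must be exact and the states need not be cells of a partition of $[0,h)$.

An \emph{exponential polynomial of order $m$} is a solution on $\RR$ of a homogeneous linear differential equation of order $m$ with constant coefficients, that is, a finite sum of terms $Cy^je^{\lambda y}$. The condition that governs our results is the following.

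\medskip
\noindent{\bf (E)} \emph{There are an exponential polynomial $p$ and a number $c>0$ such that $f=p$ almost everywhere on $(-\infty,c)$, or $f=p$ almost everywhere on $(-c,\infty)$.}
\medskip

In a CUSUM test the densities of the loglikelihood ratio before and after the change differ by the factor $e^y$. Hence (E) holds before the change if and only if it holds after it.

We use two operators. For a bounded Borel function $g$ on $[0,h]$ put
\begin{equation}\label{Q}
Q_hg(x)=F(-x)g(0)+\int_0^h f(y-x)g(y)\,dy,\qquad 0\leq x\leq h .
\end{equation}
Then $Q_h^ng(x)=\mathbb E_x[g(W_n);N>n]$ and $P(n|\cdot)=Q_h^{n-1}(1-Q_h1)$. For a finite measure $\nu$ on $[0,h]$ put
\begin{equation}\label{K}
K_h\nu(y)=\int f(y-x)\,\nu(dx),\qquad 0<y<h .
\end{equation}
Functions in $L^1(0,h)$ are extended by zero and identified with measures, so that $K_h$ acts on $L^1(0,h)$. It is the forward transition operator of the walk killed outside $(0,h)$. Definition (\ref{K}) makes sense for every complex $f\in L^1(\RR)$.

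\begin{notation}
We omit the index $h$ when the threshold is fixed. We write $\delta_x$ for the unit mass at $x$, and $[g]_I$ for the function equal to $g$ on $I$ and to zero elsewhere. Equalities between integrable functions hold almost everywhere.
\end{notation}

\section{Distribution of $W_n$ before the exit}

An operator is \emph{algebraic} if it is annihilated by a nonzero polynomial. The first theorem is the analytic core of the paper.

\begin{thm}\label{Kronecker}
Let $f\in L^1(\RR)$ be complex valued and let $0<H\leq\infty$. Suppose that $K_h$ is algebraic on $L^1(0,h)$ for every $h\in(0,H)$. Then there are $a,b\in(0,\infty]$ with $a+b\geq H$ such that $f$ coincides on $(-b,a)$ with an exponential polynomial.
\end{thm}

\begin{rem}
No bound on the degrees of the annihilating polynomials is assumed. The inequality $a+b\geq H$ cannot be improved, as the uniform distribution shows (Section 7).
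\end{rem}

\begin{thm}\label{Position}
For a Lindley process whose jump density satisfies (\ref{twosided}), the following are equivalent.
\begin{itemize}
\item[(a)] Condition (E) holds.
\item[(b)] For every $h>0$ the functions $(x,u)\mapsto\PP_x(W_n\leq u,\,N>n)$ on $[0,h)^2$, $n\geq1$, satisfy a recurrence of some order.
\item[(c)] For every $h>0$ the operator $K_h$ is algebraic.
\end{itemize}
If (E) holds with $p$ of order $m$, then $Q_h$ is annihilated by a monic polynomial of degree $(m+2)\lceil h/c\rceil$.
\end{thm}

\section{First exit time of $W_n$}

The FET carries less information than the transition probabilities. Our main theorem shows that it leads to the same class.

\begin{thm}\label{Main}
For a Lindley process whose jump density satisfies (\ref{twosided}), the following are equivalent.
\begin{itemize}
\item[(a)] Condition (E) holds.
\item[(b)] For every $H<\infty$ there is $d$ such that, at every threshold $h\leq H$, the FET has a Markov representation with at most $d$ states.
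\item[(c)] For every $H<\infty$ there is $d$ such that, at every threshold $h\leq H$, the FET satisfies a recurrence of order $d$.
\end{itemize}
If (E) holds with $p$ of order $m$, the FET satisfies a recurrence of order $(m+2)\lceil h/c\rceil$.
\end{thm}

There is also a version for small thresholds.

\begin{corollary}\label{Local}
Suppose that $f>0$ almost everywhere near the origin. There are $H>0$ and $d$ such that the FET satisfies a recurrence of order $d$ at every $h\leq H$ if and only if $f$ coincides with an exponential polynomial near the origin.
\end{corollary}

Wald's sequential test uses the walk without reflection. For $0<x<h$ let $\tau=\min\{n\geq1:x+S_n\notin(0,h)\}$ and
\[
P^-(n|x)=\PP(\tau=n,\ x+S_n\leq0),\qquad P^+(n|x)=\PP(\tau=n,\ x+S_n\geq h).
\]
These probabilities give the joint distribution of the sample size and the decision. For them no bound on the order is needed.

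\begin{thm}\label{Wald}
Let the jump density satisfy (\ref{twosided}). Condition (E) holds if and only if, for every $h>0$, both sequences of functions $P^-(n|\cdot)$ and $P^+(n|\cdot)$ satisfy a recurrence of some order.
\end{thm}

For analytic densities the obstruction is present at each single threshold.

\begin{thm}\label{Analytic}
Let the jump density be real analytic on $\RR$ and let $h>0$. Then $\sum_nP(n|x)z^n$ is a rational function of $z$ for at most countably many $x\in[0,h)$. In particular, the FET has neither a recurrence nor a Markov representation at $h$.
\end{thm}

\begin{rem}
We do not know whether the local bound on $d$ can be omitted in Theorem \ref{Main}, or whether the single starting point $x=0$ would suffice there. The theorems concern recurrences with constant coefficients, and they do not exclude explicit formulae of other kinds. Jump distributions with a singular part are not classified here. Integer jumps show that the answer for them is different.
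\end{rem}

\section{Proofs of the results on the position}

\subsection{Two lemmas on convolution quotients}

In this subsection and the next, $f\in L^1(\RR)$ is arbitrary and \emph{the product of two functions means their convolution}.

The operator $K_h$ is compact on $L^1(0,h)$, since approximating $f$ by polynomials in $L^1(-h,h)$ approximates $K_h$ in norm by operators of finite rank. Suppose that $K_h^kq(K_h)=0$ with $q(0)\neq0$. The null space of $q(K_h)$ is finite dimensional and contains the range of $K_h^k$. Hence
\begin{equation}\label{power}
\text{if $K_h$ is algebraic, then a power of $K_h$ has finite rank and $K_h$ is not injective.}
\end{equation}

For $g\in L^1(\RR)$ let $\ell(g)$ and $r(g)$ be the infimum and the supremum of its essential support, with $\ell(0)=\infty$ and $r(0)=-\infty$. Let $\cR_+$ and $\cR_-$ be the convolution rings of those $g$ with $\ell(g)>-\infty$ and $r(g)<\infty$ respectively, and let $\cR=\cR_+\cap\cR_-$. Titchmarsh's theorem \cite{Titchmarsh} states that
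\begin{equation}\label{Tit}
\ell(g_1g_2)=\ell(g_1)+\ell(g_2)\ \text{ in }\cR_+,\qquad r(g_1g_2)=r(g_1)+r(g_2)\ \text{ in }\cR_- .
\end{equation}
So these rings have no zero divisors. As in Mikusi\'nski's calculus \cite{Mikusinski}, we form their fields of fractions $\cF_+$, $\cF_-$ and $\cF$. The last one is a subfield of each of the others.

Using (\ref{Tit}), extend $\ell$ to $\cF_+$ and $r$ to $\cF_-$. The extensions satisfy (\ref{Tit}) and
\[
\ell(g_1+g_2)\geq\min(\ell(g_1),\ell(g_2)),\qquad r(g_1+g_2)\leq\max(r(g_1),r(g_2)),
\]
with equality when the two values on the right differ. Every nonzero $g\in\cR$ has $\ell(g)<r(g)$. This may fail for elements of $\cF$.

Put $f_+=[f]_{(0,\infty)}$, $f_-=[f]_{(-\infty,0)}$ and $L_hg=[f_+g]_{(0,h)}$. For $g\in L^1(0,h)$ the definitions give
\begin{equation}\label{tails}
\ell(f_+g-L_hg)\geq h,\qquad r(f_-g+L_hg-K_hg)\leq0 .
\end{equation}

The quotient $\pi_h$ below plays the role of a Pad\'e approximant of $f$. The model for the two lemmas is the block structure of the Pad\'e table \cite{Gragg}.

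\begin{lemma}\label{Pade}
Suppose that $K_h$ is not injective. Then $\pi_h=(L_hu)/u\in\cF$ is the same for all nonzero $u\in\ker K_h$. The numbers
\begin{equation}\label{ab}
a=\ell(f_+-\pi_h),\qquad b=-r(f_-+\pi_h)
\end{equation}
belong to $(0,\infty]$ and satisfy $a+b>h$. Moreover $fu=0$ on $(h-b,a)$ for every $u\in\ker K_h$.
\end{lemma}

\begin{proof}
For $u_1,u_2\in\ker K$ put $B_i=f_+u_i-Lu_i$ and $A_i=f_-u_i+Lu_i$. Then
\begin{equation}\label{cross}
u_2(Lu_1)-u_1(Lu_2)=u_1B_2-u_2B_1=u_2A_1-u_1A_2 .
\end{equation}
By (\ref{tails}) this function has $\ell\geq h$ and $r\leq h$, so it is zero. Thus $\pi_h$ is well defined.

Let $u\neq0$ be in $\ker K$. By (\ref{tails}), $a+\ell(u)\geq h$ and $r(u)-b\leq0$. Since $0\leq\ell(u)<r(u)\leq h$, we get $a>0$, $b>0$ and $h-a<b$. Finally $fu=(f_+u-Lu)+(f_-u+Lu)$. The first term has $\ell=a+\ell(u)\geq a$, and the second has $r=r(u)-b\leq h-b$.
\end{proof}

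\begin{lemma}\label{Constant}
Suppose that $K_h$ is algebraic. Then $\pi_{h'}=\pi_h$ for all $h'$ sufficiently close to $h$ for which $K_{h'}$ is not injective.
\end{lemma}

\begin{proof}
Let $k\geq1$ be the least integer such that $K^k$ has finite rank. Then $\ker K^k$ has finite codimension in $L^1(0,h)$ and contains an element $g_0$ with $K^{k-1}g_0\neq0$. Take $a,b$ from (\ref{ab}) and put
\[
\Lambda(s)=\min(s,\,a,\,b,\,a+b-s).
\]

{\bf Step 1: chains.} We work with polynomials in an indeterminate $t$, modulo $t^k$. The operators $K$ and $L$ act on the coefficients. The \emph{chain} of $g\in\ker K^k$ is
\[
G=K^{k-1}g+t\,K^{k-2}g+\dots+t^{k-1}g\ \in\ \cF[t]/(t^k).
\]
It satisfies $KG=tG$. By (\ref{tails}), the coefficients of $B=f_+G-LG$ have $\ell\geq h$, and those of $A=(f_--t)G+LG$ have $r\leq0$. The computation (\ref{cross}) therefore gives $G_2(LG_1)=G_1(LG_2)$ for any two chains.

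The chain $G_0$ of $g_0$ is invertible, because its constant term is not zero. Put $\Pi=(LG_0)/G_0$. The constant term of $\Pi$ is $\pi_h$, and for every chain
\begin{equation}\label{Pi}
LG=\Pi G,\qquad B=(f_+-\Pi)G,\qquad A=(f_--t+\Pi)G .
\end{equation}

{\bf Step 2: determinants.} Given $k$ chains, let $\Delta\in\cR$ be the determinant of the $k\times k$ matrix of their coefficients. It is supported in $[0,kh]$. Multiplication by a polynomial with constant term $\gamma$ is a triangular map, so it multiplies such a determinant by $\gamma^k$. Thus (\ref{Pi}) gives
\[
\ell\big((f_+-\pi_h)^k\Delta\big)\geq kh,\qquad r\big((f_-+\pi_h)^k\Delta\big)\leq0 .
\]
It follows that, if $\Delta\neq0$,
\begin{equation}\label{upper}
k\max(0,h-a)\leq\ell(\Delta)<r(\Delta)\leq k\min(h,b).
\end{equation}
The difference between the two outer terms is $k\Lambda(h)$.

{\bf Step 3: a second approximant.} Let $u'\neq0$ belong to $\ker K_{h'}$ and suppose that $\pi_{h'}\neq\pi_h$. The nonzero element $\omega=u'(\pi_h-\pi_{h'})$ of $\cF$ can be written in $\cF_+$ and in $\cF_-$ as
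\[
\omega=u'(f_+-\pi_{h'})-u'(f_+-\pi_h),\qquad \omega=u'(f_-+\pi_h)-u'(f_-+\pi_{h'}).
\]
Hence $\ell(\omega)\geq\min(h',a)$ and $r(\omega)\leq\max(h'-b,0)$, so that $\ell(\omega)-r(\omega)\geq\Lambda(h')$.

For every chain, $u'(\Pi-\pi_{h'})G=u'(L_hG)-(L_{h'}u')G$ has its coefficients in $\cR$. Therefore $\omega^k\Delta\in\cR$. If $\Delta\neq0$, the inequality $\ell(\omega^k\Delta)<r(\omega^k\Delta)$ yields
\begin{equation}\label{lower}
r(\Delta)-\ell(\Delta)>k\Lambda(h').
\end{equation}

{\bf Step 4: conclusion.} Suppose that the lemma is false. Then we may let $h'\to h$ in (\ref{lower}). Comparing with (\ref{upper}), we find that \emph{every} nonzero determinant of chains has $r(\Delta)=k\min(h,b)$.

Since $\ker K^k$ has finite codimension, every subinterval of $(0,h)$ supports a nonzero element of it. Choose nonzero $g_1,\dots,g_{k+1}\in\ker K^k$ with distinct values $r(g_i)$. Their chains are linearly dependent over $\cF$. So for some $j\geq1$ the chains $G_1,\dots,G_j$ are independent and
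\[
G_{j+1}=\gamma_1G_1+\dots+\gamma_jG_j,\qquad\gamma_i\in\cF .
\]
The elements $G_0,tG_0,\dots,t^{k-1}G_0$ form a basis of $\cF[t]/(t^k)$, and they are the chains of $g_0,Kg_0,\dots,K^{k-1}g_0$. We can thus complete $G_1,\dots,G_j$ to a basis made of chains. By Cramer's rule each $\gamma_i$ is a quotient of two determinants of chains, so $\gamma_i=0$ or $r(\gamma_i)=0$.

The coefficient of $t^{k-1}$ gives $g_{j+1}=\sum_i\gamma_ig_i$. The nonzero terms of this sum have the distinct values $r(\gamma_ig_i)=r(g_i)$. Hence $r(g_{j+1})=r(g_i)$ for some $i\leq j$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{Kronecker}}

\begin{proof}
By (\ref{power}) and Lemma \ref{Constant}, the map $h\mapsto\pi_h$ is defined and locally constant on $(0,H)$, so it is constant. The numbers $a,b>0$ in (\ref{ab}) are then independent of $h$. Lemma \ref{Pade} gives $a+b\geq H$ and
\begin{equation}\label{mean}
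fw=0\ \text{ on }(\varepsilon-b,a)\qquad\text{for all } w\in\ker K_\varepsilon,\quad 0<\varepsilon<H .
\end{equation}
For each $\varepsilon$ fix a nonzero $w_\varepsilon\in\ker K_\varepsilon$. Property (\ref{mean}) does not finish the proof, since lacunary series of exponentials are also annihilated by functions with arbitrarily small support. Steps 2 and 3 exclude such series.

{\bf Step 1: unique continuation.} \emph{Let $\phi$ be locally integrable, and let $w_\varepsilon\phi=0$ on $(s_1+\varepsilon,s_2)$ for all small $\varepsilon$. If $\phi$ vanishes on a subinterval of $(s_1,s_2)$, it vanishes on $(s_1,s_2)$.}

Let $(y_1,y_2)$ be a maximal subinterval on which $\phi=0$, and suppose that $y_2<s_2$. Choose $y_3\in(y_2,s_2)$ and a small $\varepsilon<\min(y_2-y_1,y_3-y_2)$. The function $\phi_1=[\phi]_{(y_2,y_3)}$ has $\ell(\phi_1)=y_2$, and $w_\varepsilon\phi_1=w_\varepsilon\phi=0$ on $(y_2,y_3)$. Thus $\ell(w_\varepsilon\phi_1)\geq y_3>y_2+\varepsilon$, which contradicts (\ref{Tit}). So $y_2=s_2$, and symmetrically $y_1=s_1$.

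{\bf Step 2: a quadratic estimate.} Fix $\eta>0$ with $6\eta<\min(a,b,H)$ and put $w=w_\eta$. We claim that for some $h\in(\eta,2\eta)$
\begin{equation}\label{claim}
g\in L^\infty(0,h),\quad K_h^2g=0\qquad\Longrightarrow\qquad K_hg=0 .
\end{equation}
Suppose not. For every $h\in(\eta,2\eta)$ choose a bounded $g_h$ such that $u_h=K_hg_h$ is a nonzero element of $\ker K_h$. Normalize it so that $\phi_h=fg_h$ satisfies $|\phi_h|\leq1$, and write
\[
\phi_h=A_h+u_h+B_h,\qquad A_h=[\phi_h]_{(-\infty,0)},\quad B_h=[\phi_h]_{(h,\infty)} .
\]
By (\ref{mean}),
\begin{equation}\label{mean2}
v\phi_h=0\ \text{ on }(h+\varepsilon-b,a)\qquad\text{for all } v\in\ker K_\varepsilon,\quad 0<\varepsilon\leq 2\eta .
\end{equation}
By Step 1, $\phi_h$ vanishes on no subinterval of $(h-b,a)$. In particular $r(u_h)=h$ and $r(A_h)=0$.

Put $\theta_h=[wA_h]_{(0,\eta)}$. On $(-3\eta,0)$ we have $wA_h=w\phi_h=0$ by (\ref{mean2}), and $r(wA_h)=r(w)\in(0,\eta]$. Hence
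\begin{equation}\label{theta}
wA_h=\theta_h\ \text{ on }(-3\eta,\infty),\qquad r(\theta_h)=r(w).
\end{equation}

Now let $\eta<h<h'<2\eta$ and put $X=u_{h'}A_h-u_hA_{h'}$. By (\ref{mean2}), both $u_{h'}\phi_h$ and $u_h\phi_{h'}$ vanish on $(-2\eta,6\eta)$. Subtracting, we get $X=u_hB_{h'}-u_{h'}B_h$ there, so $X=0$ on $(-2\eta,h)$. By its definition $X=0$ on $(h',\infty)$, while for $h<y<h'$
\[
|X(y)|=\Big|\int_y^{h'}u_{h'}(s)A_h(y-s)\,ds\Big|\leq h'-h .
\]
Thus $wX=w[X]_{(h,h')}$ on $(-\eta,\infty)$. By (\ref{theta}) we also have $wX=u_{h'}\theta_h-u_h\theta_{h'}$ on $(-\eta,\infty)$. Both right-hand sides vanish on the negative half-line, so they are equal, and
\begin{equation}\label{quad}
\|u_{h'}\theta_h-u_h\theta_{h'}\|_1\leq\|w\|_1\,(h'-h)^2 .
\end{equation}

{\bf Step 3: proof of (\ref{claim}).} The Fourier transform $\hat\theta_h$ is continuous and not identically zero. So for each $h$ there are an integer $j$ and an open interval $I$ with rational endpoints such that $|\hat\theta_h|\geq1/j$ on $I$. By Baire's theorem, one pair $(j,I)$ serves for all $h$ in a dense subset $D$ of some interval. For $\xi\in I$ and $h,h'\in D$, (\ref{quad}) gives
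\[
\left|\frac{\hat u_{h'}(\xi)}{\hat\theta_{h'}(\xi)}-\frac{\hat u_h(\xi)}{\hat\theta_h(\xi)}\right|\leq j^2\|w\|_1(h'-h)^2 .
\]
Summing over arbitrarily fine partitions of $[h,h']$ by points of $D$, we see that the left-hand side is zero. The transforms are entire functions, so $u_{h'}\theta_h=u_h\theta_{h'}$. Taking $r$ of both sides gives $h'+r(w)=h+r(w)$, which is false for $h\neq h'$. This proves (\ref{claim}).

{\bf Step 4: conclusion.} Fix $h$ as in (\ref{claim}), and let $K^k$ have finite rank. Since $K$ preserves $L^\infty(0,h)$, the operators $K$ and $K^k$ have the same null space there. So $K$ has finite rank on $L^\infty(0,h)$.

The image of $C_c^\infty(0,h)$ under $K$ is therefore a finite dimensional space of smooth functions on $(0,h)$. It is invariant under differentiation, so it consists of exponential polynomials. Applying $K$ to approximations of $\delta_0$, we see that it contains $[f]_{(0,h)}$. Thus $f=p$ on $(0,h)$ for an exponential polynomial $p$.

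For $\varepsilon<h$ the analytic function $w_\varepsilon p$ equals $w_\varepsilon f=0$ on $(\varepsilon,h)$, so it is identically zero. Step 1, applied to $f-p$, gives $f=p$ on $(-b,a)$.
\end{proof}

\subsection{Proof of Theorem \ref{Position}}

\begin{proof}
{\bf (a) implies (b).} Write $Q=V+R$, where
\[
Vg(x)=\int_0^h(f-p)(y-x)g(y)\,dy,\qquad Rg(x)=F(-x)g(0)+\int_0^hp(y-x)g(y)\,dy .
\]
The operator $R$ has rank at most $m+1$. The kernel of $V$ only allows moves of length at least $c$ in one fixed direction, so $V^k=0$ for $k=\lceil h/c\rceil$. Hence
\[
Q^k=Q^k-V^k=\sum_{j=0}^{k-1}V^jRQ^{k-1-j}
\]
has rank at most $k(m+1)$. Its range is invariant under $Q$. By the Cayley--Hamilton theorem, $Q$ is annihilated by a monic polynomial of degree $k(m+2)$. This gives (b) and the last assertion.

{\bf (b) implies (c).} On finite measures on $[0,h)$, the forward transition operator of the killed Lindley process is
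\begin{equation}\label{forward}
\nu\longmapsto K\nu+\Big(\int F(-x)\,\nu(dx)\Big)\delta_0 .
\end{equation}
By (b) it is annihilated by a nonzero polynomial $q$. It differs from $K$ by an operator of rank one, so $q(K)$ has finite rank. Hence $K$ is algebraic.

{\bf (c) implies (a).} Theorem \ref{Kronecker} with $H=\infty$ gives $a,b>0$, at least one of which is infinite.
\end{proof}

\section{Proofs of the results on the FET}

\subsection{Three lemmas on the endpoints}

From now on convolution is written $*$. We pass from the FET to the operator $K_h$ through the sequences $K_h^n\delta_0$ and $K_h^n\delta_h$. The first lemma is an instance of Siegmund's duality \cite{Siegmund}.

\begin{lemma}\label{Dual}
If the FET satisfies a recurrence of order $d$ at $h$, then the measures $K_h^n\delta_0$, $n\geq0$, span a space of dimension at most $d$.
\end{lemma}

\begin{proof}
When $W_0=x$, the event $\{N>n\}$ is
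\[
\{S_k-S_j<h\ \text{ for }0\leq j\leq k\leq n\}\cap\{\max_{0\leq k\leq n}S_k<h-x\}.
\]
Reversing the order of $Z_1,\dots,Z_n$ preserves the first event. It turns $\max_kS_k$ into $\max_j(S_n-S_j)$, which is the position at time $n$ of the process started at zero. Therefore
\[
\PP_x(N>n)=\nu_n([0,h-x)),\qquad\text{where }\ \nu_n=\PP_0(W_n\in\cdot\,,\ N>n).
\]
Summing the recurrence shows that the functions $\PP_x(N>n)$, $n\geq0$, satisfy it too. Hence so do the measures $\nu_n$. Their span has dimension at most $d$ and contains $\nu_0=\delta_0$. By (\ref{forward}) it is invariant under $K_h$.
\end{proof}

The second lemma reaches the other endpoint by moving the threshold. This is where the local bound on the order is used. Put
\[
a_0=\inf\{y>0:\PP(0<Z<y)>0\},\qquad b_0=\inf\{y>0:\PP(-y<Z<0)>0\},\qquad h_0=a_0+b_0 .
\]
These numbers are finite by (\ref{twosided}).

\begin{lemma}\label{Move}
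Let $0<h<H$ and $h\geq h_0$. Suppose that, for every $h'\in[h,H]$, the measures $K_{h'}^n\delta_0$, $n\geq 0$, span a space of dimension at most $d$. Then the measures $K_h^n\delta_h$ span a finite dimensional space.
\end{lemma}

\begin{proof}
Let $h<h'\leq H$. Put $\zeta_0=U_0=0$ and, for $n\geq1$,
\[
\zeta_n=[K_{h'}^n\delta_0]_{(h,h')},\qquad U_n=[K_{h'}^n\delta_0]_{(0,h)}-K_h^n\delta_0 .
\]
Then $U_{n+1}=K_hU_n+[f*\zeta_n]_{(0,h)}$, so
\begin{equation}\label{last}
U_n=\sum_{j<n}K_h^{n-1-j}[f*\zeta_j]_{(0,h)} .
\end{equation}

We first check that some $\zeta_n$ is not zero. Since $Z$ has no atoms, its support contains points $y_+>0$ and $-y_-<0$ with $y_++y_-<h'$ and $y_+/y_-$ irrational. Start from zero, add $y_+$ whenever the result is below $h'$, and subtract $y_-$ otherwise. After time zero this path stays in $(0,h')$. It enters $[h'-y_+-y_-,h')$, where it follows an irrational rotation, so it visits $(h,h')$. Small perturbations of its steps give paths with the same properties up to that visit, and they have positive probability.

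The operators $K_h$ and $K_{h'}$ are contractions in total variation. So there is a monic polynomial $q_{h'}$ of degree $2d$, with all its roots in the closed unit disc, whose recurrence is satisfied by both $(K_h^n\delta_0)$ and $(K_{h'}^n\delta_0)$. The same recurrence holds for $(U_n)$ and for the masses $z_n=\int\zeta_n\geq0$. In particular $\bar z=\max_{n<2d}z_n>0$. The coefficients of $q_{h'}$ are bounded uniformly in $h'$, and hence so is $z_n/\bar z$ for each $n$.

Choose a sequence $h'\downarrow h$ along which $q_{h'}$ converges to a monic polynomial $q$ and each $z_n/\bar z$ converges to a limit $\kappa_n$. Not all $\kappa_n$ vanish. Translation is continuous in $L^1$, so $[f*\zeta_j]_{(0,h)}/\bar z\to\kappa_jK_h\delta_h$. By (\ref{last}), the sequence
\[
v_n=\sum_{j<n}\kappa_jK_h^{n-j}\delta_h
\]
satisfies the recurrence of $q$, so its span is finite dimensional. Let $j_0$ be the first index with $\kappa_{j_0}\neq0$. Then $v_{j_0+i}$ equals $\kappa_{j_0}K_h^i\delta_h$ plus a combination of $K_h\delta_h,\dots,K_h^{i-1}\delta_h$. By induction this span contains $K_h^i\delta_h$ for all $i\geq1$.
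\end{proof}

The third lemma uses the commutation of convolution with differentiation. The same idea underlies the inversion formulae of Gohberg and Semencul \cite{Gohberg} and of Sakhnovich \cite{Sakhnovich}.

\begin{lemma}\label{Ends}
Let $f\in L^1(\RR)$. If the measures $K_h^n\delta_0$ and $K_h^n\delta_h$, $n\geq0$, span a finite dimensional space, then $K_h$ is algebraic.
\end{lemma}

\begin{proof}
Take a nonzero polynomial $q$ with $q(K)\delta_0=q(K)\delta_h=0$, and let $\partial$ denote differentiation. If $g$ is absolutely continuous on $[0,h]$, so is $Kg$, and
\begin{equation}\label{comm}
\partial Kg-K\partial g=\Gamma g,\qquad \Gamma g=g(0)K\delta_0-g(h)K\delta_h .
\end{equation}
Clearly $q(K)\Gamma=0$. For every finite measure $\nu$ on $[0,h]$, Fubini's theorem gives
\[
\int(Kg)(h-y)\,\nu(dy)=\int_0^hg(h-y)\,(K\nu)(y)\,dy .
\]
Iterating this identity from $\nu=\delta_0$ and from $\nu=\delta_h$, we see that $q(K)g$ vanishes at $h$ and at $0$. Thus $\Gamma q(K)=0$.

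By (\ref{comm}), $Y=\partial q(K)-q(K)\partial$ is a linear combination of operators $K^i\Gamma K^j$. Hence
\[
\partial q(K)^2-q(K)^2\partial=Yq(K)+q(K)Y=0 .
\]
For $g(y)=e^{sy}$, the function $v=q(K)^2g$ therefore satisfies $v'=sv$ and $v(0)=0$, so $v=0$. The exponentials span a dense subspace of $L^1(0,h)$, and so $q(K)^2=0$.
\end{proof}

\subsection{Proof of Theorem \ref{Main}}

\begin{proof}
The last assertion follows from Theorem \ref{Position}. The Cayley--Hamilton theorem shows that (b) implies (c).

{\bf (c) implies (a).} By Lemmas \ref{Dual}, \ref{Move} and \ref{Ends}, $K_h$ is algebraic for every $h>0$ with $h\geq h_0$. In view of Theorem \ref{Position}, it remains to show that $h_0=0$.

Suppose that $h_0>0$. By (\ref{power}) there is a nonzero $u\in\ker K_{h_0}$. We have $\ell(f_+)=a_0$ and $r(f_-)=-b_0$. So $f_+*u$ is supported in $[a_0,\infty)$ and $f_-*u$ in $(-\infty,a_0]$. Their sum vanishes on $(0,h_0)$, hence each of them does. Now (\ref{Tit}) gives $\ell(u)\geq h_0-a_0=b_0$ and $r(u)\leq b_0$, which is impossible.

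{\bf (a) implies (b).} We construct a finitely generated invariant cone. This is the method of O'Cinneide \cite{OCinneide} for a single phase-type distribution. Here the construction must be uniform in $x$ and in $h\leq H$.

Let $\cE$ be the real span of the continuous functions $Q^n1$, $n\geq0$, on $[0,h]$. By Theorem \ref{Position}, its dimension $D$ is at most $D_H=(m+2)\lceil H/c\rceil$. Choose $\varepsilon>0$ such that $\PP(Z<-\varepsilon)$ and $\PP(Z>\varepsilon)$ are positive, and put
\[
n_0=\lceil H/\varepsilon\rceil,\qquad\gamma=\min\{\PP(Z<-\varepsilon),\PP(Z>\varepsilon)\}^{n_0}\leq\tfrac12,\qquad\kappa=\gamma^2/n_0 .
\]
Considering $n_0$ consecutive jumps in the same direction gives
\begin{equation}\label{Doeblin}
Q^{n_0}g\geq\gamma g(0)\quad\text{for }g\geq0,\qquad\PP_0(N\leq n_0)\geq\gamma .
\end{equation}

{\bf Step 1: the leading eigenfunction.} The nonnegative nonincreasing $g\in\cE$ with $g(0)=1$ form a nonempty compact convex set. The map $g\mapsto Qg/Qg(0)$ sends it continuously into itself, because (\ref{Lindley}) is monotone in $x$ and $Qg(0)\geq F(0)>0$. Brouwer's theorem gives $\psi$ in this set with $Q\psi=\lambda\psi$ and $0<\lambda\leq1$. By (\ref{Doeblin}), $\gamma\leq\psi\leq1$.

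The Markov operator $\tilde Qv=Q(\psi v)/(\lambda\psi)$ satisfies $\tilde Q^{n_0}v\geq\gamma v(0)$ for $v\geq0$. So $\tilde Q^{n_0}$ contracts oscillations by the factor $1-\gamma$.

Give $\cE$ the norm $\|g\|=\sup|g/\psi|$, and call $g\in\cE$ \emph{regular} if $\kappa\leq g/\psi\leq1/\kappa$. For regular $g$, the function $\tilde Q^n(g/\psi)$ is at least $\kappa$ and has oscillation at most $(1-\gamma)^{\lfloor n/n_0\rfloor}/\kappa$. Hence there is $n_1\geq 1$, depending only on $f$ and $H$, such that for every regular $g$ a positive multiple of $Q^{n_1}g$ lies within distance $1/(2D_H)$ of $\psi$.

{\bf Step 2: the cone.} By Auerbach's lemma, $\cE$ has a basis $e_1,\dots,e_D$ of unit vectors whose coordinate functionals have norm one. The $2D$ functions $\psi\pm e_i/2$ are regular. The convex cone $\mathcal C$ that they generate contains the ball of radius $1/(2D)$ around $\psi$. Thus $Q^{n_1}g\in\mathcal C$ for every regular $g$.

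Let $\varphi_1=P(1|\cdot)=1-Q1\in\cE$. By (\ref{Doeblin}), $P(j|0)\geq\gamma/n_0$ for some $j\leq n_0$. Then $Q^{n_0+j-1}\varphi_1=Q^{n_0}P(j|\cdot)$ lies between $\kappa$ and $1$, so it is regular. List the functions
\[
Q^n\varphi_1\quad(0\leq n<n_0+j-1+n_1),\qquad Q^n(\psi\pm e_i/2)\quad(0\leq n<n_1,\ 1\leq i\leq D)
\]
as $\varphi_1,\dots,\varphi_d$. They are nonnegative and nonzero, and $d\leq2n_0+(2D_H+1)n_1$. The operator $Q$ maps each of them to another one or into $\mathcal C$. So there is a nonnegative matrix $M$ with $Q\varphi_l=\sum_iM_{il}\varphi_i$, and
\begin{equation}\label{pos}
P(n|x)=\sum_i\varphi_i(x)\,(M^{n-1})_{i1} .
\end{equation}

{\bf Step 3: normalization.} Put $s_i=\sum_{n\geq0}(M^n)_{i1}$. Summing (\ref{pos}) over $n$ gives $\sum_is_i\varphi_i(x)=1$, so every $s_i$ is finite. Also $s_1\geq1$ and $s_i=\mathbf 1_{\{i=1\}}+\sum_lM_{il}s_l$. Discard the indices with $s_i=0$, which contribute nothing to (\ref{pos}), and set
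\[
\alpha_i(x)=s_i\varphi_i(x),\qquad T_{il}=M_{il}\,s_l/s_i .
\]
Then $\alpha(x)$ is a probability vector, $T$ is substochastic, and $(I-T)\mathbf 1=(1/s_1,0,\dots,0)^\top$. With these definitions (\ref{pos}) becomes (\ref{rep}).
\end{proof}

\subsection{Proof of Corollary \ref{Local}}

\begin{proof}
Here $h_0=0$. If the recurrences exist, Lemmas \ref{Dual}, \ref{Move} and \ref{Ends} show that $K_h$ is algebraic for all $h<H$, and Theorem \ref{Kronecker} applies. Conversely, if $f$ is an exponential polynomial of order $m$ on $(-H,H)$, then $Q_h$ has rank at most $m+1$ for $h\leq H$.
\end{proof}

\subsection{Proof of Theorem \ref{Wald}}

\begin{proof}
Let $\check K$ be the operator (\ref{K}) built from the density $f(-y)$. Then
\[
P^\pm(n|\cdot)=\check K^{n-1}P^\pm(1|\cdot),\qquad P^-(1|x)=F(-x),\qquad P^+(1|x)=1-F(h-x).
\]
Condition (E) is unchanged by reflection. If it holds, $\check K$ is algebraic by Theorem \ref{Position}, and the recurrences follow.

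Conversely, suppose that the recurrences hold at $h$. The functions $P^\pm(n|\cdot)$ span a finite dimensional space $\cE$ of absolutely continuous functions on $[0,h]$, and $\cE$ is invariant under $\check K$. The space $\partial\cE$ of their derivatives contains $f(-x)=\check K\delta_0$ and $f(h-x)=\check K\delta_h$. By (\ref{comm}) it is invariant under $\check K$ as well. Lemma \ref{Ends} shows that $\check K$ is algebraic. This holds for every $h$, so Theorem \ref{Position} gives (E).
\end{proof}

\subsection{Proof of Theorem \ref{Analytic}}

\begin{proof}
An analytic density satisfies (\ref{twosided}), and by (\ref{Q}) each $P(n|\cdot)$ extends to an analytic function on $\RR$. The operator $Q$ is compact on $C[0,h]$. So the generating function $z\big((I-zQ)^{-1}P(1|\cdot)\big)(x)$ is meromorphic in $z$, and its poles are reciprocals of eigenvalues of $Q$. If it is rational, the sequence $P(n|x)$ satisfies a recurrence whose characteristic roots are zero or eigenvalues of $Q$. There are only countably many such recurrences.

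Suppose that rationality holds for uncountably many $x$. Then one recurrence holds for infinitely many $x\in[0,h)$, and by analyticity for all of them. By Lemma \ref{Dual} there is a monic polynomial $q$ with $q(K)\delta_0=0$. Take it of least degree. The measures $K^n\delta_0$, $n\geq1$, have no atoms, so $q(t)=tq_1(t)$.

The measure $\nu=q_1(K)\delta_0$ is not zero, and $f*\nu$ vanishes on $(0,h)$. Since $f*\nu$ is analytic, it vanishes on $\RR$. As $\hat f(0)=1$, the entire function $\hat\nu$ vanishes on a real neighbourhood of the origin. Thus $\nu=0$, a contradiction.
\end{proof}

\section{Sensitivity to the jump distribution}

We now apply the theorems to some common families.

{\bf Laplace jumps.} Let $f(y)=e^{-|y-\mu|/\sigma}/(2\sigma)$. For $\mu\neq0$, condition (E) holds with $m=1$ and $c=|\mu|$. So the reduction found in \cite{LSZ} for $h\leq|\mu|$ has a counterpart at every threshold. For $\mu=0$ there is no recurrence at any threshold. Indeed, $f$ is then even, so $K_h^n\delta_h$ is the mirror image of $K_h^n\delta_0$, and Lemmas \ref{Dual} and \ref{Ends} would make $K_h$ algebraic. But $K_h$ is injective, because $(1-\sigma^2\partial^2)K_hg=g$.

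{\bf Gamma jumps.} Let $Z=\pm(X-k)$ with $k>0$. If $X$ is of phase type, (E) holds. If $X$ is gamma distributed with shape $s$, then (E) holds exactly when $s$ is an integer, since otherwise $(k\pm y)^{s-1}$ has no entire extension. Thus the CUSUM chart for the sample variance of normal observations has the representations of Theorem \ref{Main} exactly when the number of degrees of freedom is even.

{\bf Poisson arrivals.} Let $Z=X-Y$, where the service time $X>0$ has any distribution and $Y$ is an independent exponential variable with rate $\lambda$. Then
\[
f(y)=\lambda e^{\lambda y}\,\mathbb E[e^{-\lambda X};X>y].
\]
This is a multiple of $e^{\lambda y}$ on the negative half-line, which determines $p$. Hence the M/G/1 waiting time satisfies (E) exactly when the service time is bounded away from zero. The M/D/1 queue and the queue with Pareto service times on $[1,\infty)$ satisfy it, while the M/M/1 queue does not.

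{\bf Gaussian jumps.} Theorem \ref{Analytic} applies to the Gaussian, logistic, Student and Gumbel densities, for all values of their parameters. For these jumps no choice of a finite state space makes (\ref{rep}) exact.

{\bf Uniform jumps.} Let $Z$ be uniform on $(-b,a)$, with $a,b>0$. Condition (E) fails. Nevertheless, if $a/b$ is irrational, $K_h$ is algebraic for every $h<a+b$. To see this, put
\[
Jg(y)=\int_0^yg(s)\,ds,\qquad \Sigma g(y)=g(y+b)-g(y-a),\qquad 0<y<h .
\]
Modulo operators of finite rank, $J$ commutes with $\Sigma$ and $K_h=J\Sigma/(a+b)$. Up to sign, $\Sigma g(y)$ is the value of $g$ at $y+b$ modulo $a+b$. Every orbit of this irrational rotation enters $(h,a+b)$ within a bounded number of steps, so $\Sigma$ is nilpotent. Therefore a power of $K_h$ has finite rank. This shows that the inequality $a+b\geq H$ in Theorem \ref{Kronecker} is sharp.

\end{document}
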